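\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\vol}{vol}

\title{\bf Tracking of stabilizing control with order-optimal competitive ratio by a finite-dimensional system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input-affine system with $m$ inputs is controlled under a nonnegative, convex, time-varying objective function whose future is unknown. Every change of the input is charged by its norm. The accumulated cost is compared, along the realized state trajectory, with the best input in hindsight that satisfies a Lyapunov decay constraint. Known algorithms reach the competitive ratio $m+1$, which is optimal up to a constant factor, by means of a work function that depends on the entire past. It is shown that the work function of the sampled and linearized problem can be tracked for all times with relative error $\eps$ by a fixed semialgebraic recursion, whose dimension depends only on $m$, $\eps$ and the norm. This yields a finite-dimensional, event-triggered tracking system with ratio $(1+\eps)(m+1)$. If some locally Lipschitz feedback satisfies the decay constraint, the state converges to the origin and the integrated constraint violation stays below a user-defined bound. As a further consequence, convex bodies can be chased with ratio $m+\eps$ using a constant amount of memory and work per request. Exact real arithmetic is assumed, and the dimension obtained is far too large for implementation.
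\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The plant studied in this paper is
\begin{equation}\label{eq:plant}
 \dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $f$, $g$ are locally Lipschitz. The input has to make a Lyapunov function decay while keeping a time-varying objective function small.

Time-varying optimization (TVO) addresses this task with a \emph{tracking system}, a finite-dimensional dynamical system driven by local information on the objective \cite{Fazlyab,Simonetto}. Schmidt, G\"ohrt and Streif \cite{Schmidt} designed a tracking system that reaches the minimizer of a barrier-relaxed, strongly convex objective in a fixed time. Their motivation is economic: suboptimal inputs are expensive, but control action is limited too. Once the motion of the actuator is charged, however, following the instantaneous minimizer can be arbitrarily worse than not moving at all (Section~\ref{sec:case}). The question behind their design is therefore how small the \emph{total} cost of a tracking system can be. In particular, is anything lost by requiring a finite-dimensional controller?

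For controllers with unlimited memory, the problem is known as convex function chasing. It contains the convex body chasing problem of Friedman and Linial \cite{Friedman}. Performance is measured by the \emph{competitive ratio}, the worst-case quotient of the incurred cost and the optimal cost in hindsight. A finite ratio in every dimension was first obtained in \cite{BLLS}, and a linear one in \cite{AGGT,Sellke}. Sellke's algorithm has ratio $m+1$ for functions and $m$ for bodies in every norm. Christianson \cite{Christianson} proved that, in every norm, each algorithm has ratio at least a universal constant times $m$.

Both algorithms with linear ratio use the \emph{work function}, that is, the optimal past cost as a function of the present input. It is an infinite-dimensional state, and the implementation in \cite{AGGT} solves conic programs whose size grows with time. Memoryless algorithms are known under additional structure, such as a scalar input \cite{Bansal}, nested sets \cite{BKLLS}, or well-conditioned objectives \cite{AGG}. A fixed discretization is insufficient in general, because its error can accumulate without bound while the optimal cost stays bounded.

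This paper shows that finite dimension costs only a factor $1+\eps$. Theorem~\ref{thm:filter} constructs a fixed semialgebraic recursion that tracks the work function of any sequence of linearized objectives with relative error $\eps$, at every point and over an infinite horizon. Theorem~\ref{thm:main} turns it into a tracking system for \eqref{eq:plant} with ratio $(1+\eps)(m+1)$. The objective has to be continuous, nonnegative and convex in the input. Smoothness, strong convexity and a model of its time variation are not needed. The comparison is made along the realized state trajectory, and the decay constraint holds up to a prescribed integrated violation. No earlier algorithm appears to combine a ratio linear in $m$ with memory and work per step that are independent of the horizon. The results concern existence: they use exact real arithmetic, and no useful bound on the dimension is obtained.

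Several ideas come from earlier work. Doubling and halving a search radius, induction on the dimension, and moving a path into a subspace by convex combinations are used in \cite{BLLS}, where the resulting ratio is exponential. The passage from a work function to an input is Sellke's functional Steiner point \cite{Sellke}. The filter below is a monotone interpolation scheme in the tradition of \cite{Crandall}. Constant-space approximations of the extent of a point stream \cite{Chan} are an analogue without movement costs. The new step is the causal construction of a mesh of bounded size on which the accumulated error remains an arbitrarily small fraction of the optimal cost.

Section~\ref{sec:setting} states the problem. Section~\ref{sec:main} constructs the filter and the tracking system. Examples and limitations are discussed in Section~\ref{sec:case}, and Section~\ref{sec:conclusion} lists open questions.

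\emph{Notation:} $\norm{\cdot}$ is an arbitrary fixed norm on $\R^m$, and $\norm{\cdot}_*$ is its dual. The closed ball with center $z$ and radius $R$ is $B(z,R)$. Total variation is denoted by $\Var$, and $s_+:=\max\{s,0\}$.

\section{PROBLEM SETTING}\label{sec:setting}

\begin{asm}\label{asm:J}
The objective $J(u,x,t)$ is continuous, nonnegative, and convex in $u$.
\end{asm}

\begin{asm}\label{asm:phi}
The constraint function $\varphi(u,x,t)$ is continuous and convex in $u$, and
\begin{equation}\label{eq:phi}
 \varphi(u,x,t)\ge\nabla V(x)^\top[f(x)+g(x)u]+w(x).
\end{equation}
Here, $V$ is continuously differentiable, positive definite and radially unbounded, and $w$ is continuous and positive definite. There is a locally Lipschitz function $\kappa$ with $\varphi(\kappa(x,t),x,t)\le0$ for all $x$ and $t\ge0$.
\end{asm}

Equality in \eqref{eq:phi} gives the decay constraint of \cite{Schmidt}. Further convex constraints are included by taking a maximum. The controller does not know $\kappa$. It observes only the values of $J$ and $\varphi$ and Borel measurable subgradients with respect to $u$, all at the applied input.

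Let $u_0$ be the initial input and $x(\cdot)$ the closed-loop trajectory. The optimal cost in hindsight is
\begin{equation}\label{eq:opt}
 \OPT(T):=\inf_y\Big\{\int_0^TJ(y(t),x(t),t)\,dt+\norm{y(0)-u_0}+\Var_{[0,T]}y\Big\},
\end{equation}
where $y$ has bounded variation and satisfies $\varphi(y(t),x(t),t)\le0$ for almost all $t$. Like the pointwise minimizer in \cite{Schmidt}, it is evaluated along the realized trajectory. A price for input changes can be absorbed into the norm.

Sampling and linearization will lead to the following discrete problem. A \emph{request} is a function
\[
 F_j(y)=(\alpha_j+q_j^\top y)_+,\qquad \alpha_j\in\R,\quad\norm{q_j}_*\le1 .
\]
Requests are nonnegative, convex and $1$-Lipschitz. After seeing $F_j$, an algorithm chooses $u_j$ and pays $F_j(u_j)+\norm{u_j-u_{j-1}}$. The work function is defined by
\[
 W_0(y):=\norm{y-u_0},\qquad W_j:=\U_jW_{j-1},\qquad
 (\U_j\Phi)(y):=\inf_v\{\Phi(v)+F_j(v)+\norm{y-v}\}.
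\]
Thus $\min W_j$ is the optimal cost of the first $j$ requests.

Under arbitrary update maps, one real number can encode the whole past. Finite dimension is therefore meaningful only together with a restriction on the update.

\begin{dfn}[Finite-dimensional system]\label{dfn:fd}
A \emph{finite-dimensional system} is a recursion $\chi_j=H(\chi_{j-1},\alpha_j,q_j)$ on some $\R^N$, where $H$ and the output map are fixed semialgebraic functions.
\end{dfn}

\section{MAIN RESULTS}\label{sec:main}

The main task is to approximate $W_j$ from above on a moving mesh of bounded size. Subsection~\ref{sub:filter} identifies the property that the mesh needs, and Subsection~\ref{sub:cells} constructs it.

In these two subsections, the norm is polyhedral. By Auerbach's lemma, there is a basis $e_1,\dots,e_m$ with coordinates $\pi_1,\dots,\pi_m$ such that $\norm{e_i}=1$ and $|\pi_i(y)|\le\norm y$. A \emph{flat} of dimension $k$ is obtained by fixing $m-k$ coordinates.

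At each step, every procedure below performs a bounded number of arithmetic operations, comparisons, and linear programs of bounded size. Ties are broken by a fixed rule. Each procedure is therefore a finite-dimensional system. Its size, and all constants, may depend on $m$, the norm and the stated accuracy parameters. They never depend on the requests, centers or radii.

\subsection{A filter on cells}\label{sub:filter}

A \emph{path} is a sequence $y=(y_j)_{j\in I}$ on an interval $I=\{j_0,\dots,j_1\}$ of steps. Define
\[
 \ell(y):=\sum_{j_0<j\le j_1}\norm{y_j-y_{j-1}},\qquad
 \ell_0(y):=\norm{y_{j_0}}+\ell(y)+\norm{y_{j_1}},\qquad
 \cost(y):=\ell(y)+\sum_{j\in I}F_j(y_j).
\]
The cost is convex in $y$. Neither $\ell$ nor $\ell_0$ increases under composition with a nondecreasing map $\sigma:I\to I$.

A \emph{cell} in a $k$-dimensional flat $X$ is a set $Z=a+\sum_{i=1}^k[0,1]\,b^i\subseteq X$, given by its \emph{base point} $a$ and its \emph{edges} $b^i$. Edges may vanish, so points are cells. Suppose that a nonempty finite list of cells is given at each step.

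\begin{dfn}[Approximation]\label{dfn:approx}
An \emph{approximation} of a path $y$ on $I$ consists of a nondecreasing map $\sigma:I\to I$ and, for each $j\in I$, a listed cell $Z_j$ and a \emph{mark} $\xi_j\in[0,1]^k$. With $\tilde y_j:=a_j+\sum_i\xi_j^ib_j^i$,\begin{align*}
 \text{its \emph{error} is}\quad e&:=\sum_{j\in I}\big(F_j(\tilde y_j)-F_j(y_j)\big)_++\ell_0(\tilde y-y\circ\sigma),\\
 \text{its \emph{effort} is}\quad E&:=\sum_{j\in I}\max_{Z_j}F_j+\sum_{i=1}^k\big(\ell_0(b^i)+\ell_0(\xi^ib^i)\big).
\end{align*}
\end{dfn}

The error has to be made small, whereas the effort only has to be bounded. The time change $\sigma$ allows movements of $y$ to be postponed. Three elementary facts are used.

\begin{enumerate}
\item[(F1)] Approximations on consecutive intervals can be concatenated. Errors and efforts at most add up.
\item[(F2)] The base points satisfy $\cost(a)\le\ell(y)+e+E$ and $\norm{a_j-y_{\sigma(j)}}\le e+E$.
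\item[(F3)] If $\bar y$ has an approximation with error $e$ and effort $E$, then any path $y$ on the same interval has one with effort $E$ and error at most $e+2\norm{y_{j_0}-\bar y_{j_0}}+2\cost(\bar y)$.
\end{enumerate}
The first two follow from the triangle inequality. For (F3), keep the cells and marks, take the constant time change $j_0$, and use $\ell_0(\bar y-y_{j_0})\le2\norm{y_{j_0}-\bar y_{j_0}}+2\ell(\bar y)$.

Let $L\ge1$ be an integer, the \emph{resolution}, and set $h:=1/(L^2+L+1)$. The \emph{nodes} of step $j$ are the points $a+\sum_is_ib^i$ of the listed cells with $s_i\in\{0,h,2h,\dots,1\}$. Starting from a convex $1$-Lipschitz function $\Phi_0$, the \emph{filter} is
\begin{equation}\label{eq:filter}
 \Phi_j(y):=\min_p\Big\{\sum_vp_v\big[\Phi_{j-1}(v)+F_j(v)\big]+\Big\lVert y-\sum_vp_vv\Big\rVert\Big\},
\end{equation}
where $p$ ranges over the probability vectors on the nodes of step $j$. Only these nodes and the numbers in square brackets are stored. Each $\Phi_j$ is convex and $1$-Lipschitz, and $\Phi_j\le\Phi_{j-1}+F_j$ holds at the nodes. A node that minimizes $\Phi_{j-1}+F_j$ is a \emph{best node}. Its value is $\min\Phi_j$.

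\begin{lem}[Filter]\label{lem:filter}
The filter has the following properties.
\begin{enumerate}
\item[(a)] $\Phi_j\ge\U_j\Phi_{j-1}$. Every best node of step $j$ is the end point of a path $\bar y$ in $X$ on $\{1,\dots,j\}$ with $\Phi_0(\bar y_1)+\cost(\bar y)\le\min\Phi_j$.
\item[(b)] If a path $y$ on $\{1,\dots,j\}$ has an approximation with error $e$ and effort $E$, then
\[
 \Phi_j(y_j)\le\Phi_0(y_1)+\cost(y)+e+4E/L .
\]
\end{enumerate}
\end{lem}

The proof is given in the appendix. The essential point is that the bound in (b) does not contain the number of steps.

\subsection{Generation of the cells}\label{sub:cells}

The following statement is proved by induction on $k$.

\begin{dfn}[Property $G_k$]
For every $\eps>0$, there are a constant $C$ and a finite-dimensional system, called a \emph{generator}, as follows. It is initialized with a $k$-dimensional flat $X$, a center $z\in X$ and a radius $R>0$, and it lists cells in $X$ at each step. Every path in $X\cap B(z,R)$ with cost at most $R$, on any interval of steps, has an approximation with $e\le\eps R$ and $E\le CR$.
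\end{dfn}

The first lemma works at one scale. As long as two cheap paths are separated in some coordinate, mixing with them moves any other path into finitely many slices, where the induction hypothesis applies. Once this has become impossible for every coordinate, all very cheap paths are close together.

\begin{lem}[One scale]\label{lem:cycle}
Let $k\ge1$ and let $G_{k-1}$ hold. For every $\beta\in(0,1)$ there is $c(\beta)\in(0,1/4]$ with the following property. For every $\delta\in(0,1/4]$, there are a constant $C$ and a finite-dimensional system, called a \emph{cycle}. It is initialized with $(X,z,R)$, where $\dim X=k$, lists cells in $X$, and may stop. Moreover:
\begin{enumerate}
\item[(a)] Every path in $X\cap B(z,R/\delta)$ with cost at most $R/\delta$, on any interval of steps of the cycle, has an approximation with $e\le\delta R$ and $E\le CR$.
\item[(b)] Suppose that the cycle stops. If two paths in $X\cap B(z,R)$ are defined on all its steps and have cost at most $c(\beta)R$, then their distance is at most $\beta R$ at every step.
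\end{enumerate}
\end{lem}

\begin{proof}
\underline{Part 1:} Stages.
Let $C'$ be the constant of $G_{k-1}$ for $\eps=1$, and set
\[
 C_0:=8+4C',\qquad\beta':=\frac{\beta}{3m},\qquad\lambda_0:=\frac{\beta'}{8C_0},\qquad c(\beta):=\frac{\lambda_0\beta'}4 .
\]
A cycle consists of $k$ consecutive \emph{stages}, one for each free coordinate $\pi_i$ of $X$. Fix a stage. Define the slices, their centers and a grid by
\[
 X_p:=\{y\in X:\pi_i(y)=p\},\qquad z_p:=z+(p-\pi_i(z))e_i,\qquad
 P_\lambda:=\pi_i(z)+\tfrac12\lambda\beta'R\,\mathbb Z .
\]
For each $p\in P_{\lambda_0}$ with $|p-\pi_i(z)|\le2R$, start a \emph{coarse} generator $(X_p,z_p,4R)$ with $\eps=1$.

Such a slice is \emph{alive} at step $j$ if there is a path of cost at most $C_0R$ in $B(z,C_0R)$ that runs through the listed base points of its generator from the first step of the stage to $j$. This is decided by storing the least cost of reaching each current base point. By (F2), a slice is alive whenever $X_p\cap B(z,2R)$ contains a path on this interval with cost at most $4R$. The last step of the stage is the first step at which no two alive slices have values $p$ that differ by at least $\beta'R$.

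\underline{Part 2:} Rounding to a slice.
On any interval of the stage that excludes its last step, there are thus paths $y^-,y^+$ in $B(z,C_0R)$ with cost at most $C_0R$. Their $i$-th coordinates are constant and differ by at least $\beta'R$.

Let $\lambda\in(0,1)$, and let $y$ be a path in $X$ on a subinterval, with $\ell(y)\le\lambda\beta'R/4$. Then there are $p\in P_\lambda$ and numbers $\zeta_j\in[0,1]$ of total variation at most $1/4$ such that
\begin{equation}\label{eq:round}
 y':=(1-\lambda)y+\lambda\big[(1-\zeta)y^-+\zeta y^+\big]
\end{equation}
lies in $X_p$. Indeed, the spacing of $P_\lambda$ allows $p$ to be chosen such that the first value of $\zeta$ lies in $[1/4,3/4]$. Solving $\pi_i(y'_j)=p$ for the other values gives a variation of at most $\ell(y)/(\lambda\beta'R)\le1/4$. The path in square brackets has cost at most $2C_0R+\frac14\cdot2C_0R$. Hence
\begin{equation}\label{eq:roundcost}
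 \cost(y')\le\cost(y)+3\lambda C_0R .
\end{equation}

\underline{Part 3:} Proof of (b).
Let $y$ be one of the two paths. Apply \eqref{eq:round} with $\lambda_0$ on the stage without its last step, and repeat the final point of $y'$ at that step. If the stage has only one step, move $y$ along $e_i$ to the nearest coarse slice instead. In both cases, $\norm{y'_j-y_j}\le\beta'R/2$ at every step of the stage. By \eqref{eq:roundcost} and the Lipschitz bound for the last request, $\cost(y')\le2R$. The slice of $y'$ is therefore alive at the last step.

By the stopping rule, the $i$-th coordinates of the two paths differ by at most $2\beta'R$ at that step. Throughout the cycle, they differ by at most $2\beta'R+2c(\beta)R\le3\beta'R$. Summing over the coordinates gives (b).

\underline{Part 4:} The lists and proof of (a).
Choose $\lambda>0$ with $\lambda(20C_0+6/\delta)\le\delta/(3m)$, and let $M:=1+4/(\delta\lambda\beta')$. For each $p\in P_\lambda$ with $|p-\pi_i(z)|\le2R/\delta$, the stage also runs a \emph{fine} generator $(X_p,z_p,4R/\delta)$. Its accuracy is chosen such that its error bound is at most $\delta R/(3mM)$.

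The cycle lists all cells
\begin{equation}\label{eq:cells}
 (1-\lambda)Z'+\lambda[v^-,v^+],
\end{equation}
where $Z'$ is listed by a fine generator and $v^\pm$ are listed base points of coarse generators. The first $k-1$ edges are those of $(1-\lambda)Z'$, and the last one is $\lambda(v^+-v^-)$. The cycle also lists the points of a $\delta R/(9m)$-net of $X\cap B(z,R/\delta)$.

Let $y$ be as in (a). By (F1), it suffices to obtain the error $\delta R/m$ within one stage. At the last step, a nearest net point gives error at most $\delta R/(3m)$ and effort at most $2R/\delta$. On the other steps, fix $y^\pm$ and divide $y$ greedily into at most $M$ pieces of length at most $\lambda\beta'R/4$. On each piece, the path $y'$ from \eqref{eq:round} lies in $B(z,2R/\delta)$ and has cost at most $2R/\delta$. A fine generator therefore approximates it, with points $\tilde y'$ and time change $\sigma$.

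Put $\vartheta:=(1-\lambda)(1-\zeta)$. Use the cells \eqref{eq:cells} with $v^\pm=y_j^\pm$ and last mark $\vartheta\circ\sigma$. The resulting points are
\[
 \tilde y=(1-\lambda)\tilde y'+\lambda\big[(1-\vartheta\circ\sigma)y^-+(\vartheta\circ\sigma)y^+\big].
\]
They are compared with
\[
 \hat y:=(1-\lambda)y'+\lambda\big[(1-\vartheta)y^-+\vartheta y^+\big]
 =(1-\lambda)^2y+\lambda(1-\lambda)y^++\lambda y^- .
\]
The second expression does not involve $\zeta$, so it is valid across all pieces. Consequently,
\begin{equation}\label{eq:e1}
 \ell_0\big((\hat y-y)\circ\sigma\big)\le\lambda\ell_0(y^+-y)+\lambda\ell_0(y^--y)\le6\lambda(C_0+1/\delta)R .
\end{equation}
On a single piece,
\[
 \tilde y-\hat y\circ\sigma=(1-\lambda)(\tilde y'-y'\circ\sigma)
 +\lambda(1-\vartheta\circ\sigma)(y^--y^-\circ\sigma)+\lambda(\vartheta\circ\sigma)(y^+-y^+\circ\sigma).
\]
Let $l^\pm$ be the length of $y^\pm$ on the piece. Then $y^\pm-y^\pm\circ\sigma$ has norm at most $l^\pm$ and length at most $2l^\pm$. The weights lie in $[0,1]$ and have variation at most $1$. The last two terms thus contribute at most $5\lambda(l^-+l^+)$ to $\ell_0$, and at most $10\lambda C_0R$ over all pieces.

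Finally, convexity gives
\[
 \big(F_j(\tilde y_j)-F_j(y_j)\big)_+\le\big(F_j(\tilde y'_j)-F_j(y'_j)\big)_++2\lambda\big(F_j(y_j^-)+F_j(y_j^+)\big),
\]
where the last term sums to at most $4\lambda C_0R$. Together with \eqref{eq:e1} and the errors of the fine generators, the error on these steps is at most
\[
 \lambda(20C_0+6/\delta)R+\frac{\delta R}{3m}\le\frac{2\delta R}{3m}.
\]

For the effort, the maximum of $F_j$ on the chosen cell is at most $\max_{Z'}F_j+F_j(y_j^-)+F_j(y_j^+)$. The last edge has norm and length at most $2C_0R$, and its mark has variation at most $1$ on each piece. The effort on each of the at most $M$ pieces is therefore a bounded multiple of $R$.
\end{proof}

The constant $c(\beta)$ does not depend on $\delta$. Hence the sum of the scales in the next lemma can be bounded before the accuracy is chosen.

\begin{lem}[Varying scales]\label{lem:run}
Let $k\ge1$ and let $G_{k-1}$ hold. There is $C_1\ge1$ with the following property. For every $\eps\in(0,1)$, there are a constant $C$ and a finite-dimensional system, called a \emph{run}. It is initialized with $(X,z_0,R_0)$, where $\dim X=k$, and it outputs a list of cells in $X$ and a number $\Sigma_j$ at each step. For every $j_1$, with $\Sigma:=\Sigma_{j_1}$, there is a \emph{reference path} $\bar y$ in $X\cap B(z_0,\Sigma)$ on $\{1,\dots,j_1\}$ with $\cost(\bar y)\le2\Sigma$. Moreover:
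\begin{enumerate}
\item[(a)] Every path $y$ in $X$ on $\{1,\dots,j_1\}$ satisfies $\Sigma\le C_1(R_0+\norm{y_1-z_0}+\cost(y))$.
\item[(b)] Every path $y$ in $X$ on an interval $\{j_0,\dots,j_1\}$ has an approximation with
\[
 e\le3\norm{y_{j_0}-\bar y_{j_0}}+\eps(\Sigma+\cost(y)),\qquad E\le C\Sigma .
\]
\item[(c)] If $F_1=0$, then $\norm{\bar y_1-z_0}\le R_0$.
\end{enumerate}
\end{lem}

\begin{proof}
\underline{Part 1:} Phases.
Set $c:=c(1/32)$, $\nu:=\lceil4/(\eps c)\rceil$ and $\delta:=\eps c/(200\nu)$. A run is a sequence of \emph{phases}. Each phase receives a center $z$ and a nominal radius, initially $z_0$ and $R_0$. If $j$ is its first step, its radius $R$ is the least number not below the nominal radius for which
\begin{equation}\label{eq:raise}
 \min_{X\cap B(z,R/4)}F_j\le cR/4 .
\end{equation}
If $R$ exceeds the nominal radius, equality holds in \eqref{eq:raise}.

The phase executes $\nu$ consecutive cycles $(X,z,R)$ with parameters $1/32$ and $\delta$, and it outputs their lists. On these lists, it runs a filter with initial function $(\norm{y-z}-R/4)_+$.
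\begin{itemize}
\item If $\min\Phi_j>cR/2$, the phase \emph{fails}. Step $j$ is removed from it and becomes the first step of a new phase with center $z$ and nominal radius $2R$.
\item If all $\nu$ cycles stop without failure, the phase \emph{succeeds}. The next phase starts at the following step, with a best node as center and nominal radius $R/2$.
\end{itemize}
The number $\Sigma_j$ is the sum of the radii of the phases begun so far.

By Lemma~\ref{lem:cycle}(a), Lemma~\ref{lem:filter}(b) and $\nu\delta<c/4$, the resolution can be chosen such that
\begin{equation}\label{eq:nofail}
 \text{a path in $X$ that starts the phase in $B(z,R/4)$ and costs at most $cR/4$ prevents failure.}
\end{equation}
In view of \eqref{eq:raise}, no phase fails at its first step. Each request is therefore processed at most twice.

On the steps that a phase retains up to $j_1$, Lemma~\ref{lem:filter}(a) provides a path in $X\cap B(z,R/2)$ of cost at most $cR/2$. In a successful phase, this path ends at the next center. Let $\bar y$ be the concatenation of these paths. On any consecutive phases, its cost is at most twice the sum of their radii. It stays in $B(z_0,\Sigma)$, and (c) holds.

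\underline{Part 2:} Localization.
Consider a cycle of a successful phase, and a path $y$ in $X$ with cost $K$ on this cycle. Then
\begin{equation}\label{eq:pinch}
 D:=\max_j\norm{y_j-\bar y_j}\le R/16+K/c .
\end{equation}
To see this, suppose that $D>R/16$, and let $s:=R/(16D)$. The path $\bar y+s(y-\bar y)$ lies in $X\cap B(z,R)$ and has distance $R/16$ from $\bar y$ at some step. By Lemma~\ref{lem:cycle}(b), its cost exceeds $cR$. By convexity, its cost is at most $cR/2+sK$. Hence $D<K/(8c)$.

\underline{Part 3:} Proof of (a).
Divide the phases into \emph{epochs} by cutting after each success. For epoch $l$, let $r_l^0$ be its first nominal radius and $r_l$ its last radius. Let $d_l$ be the distance of $y$ from its center at its first step. Let $K_l$ be the cost of $y$ on the epoch, including the move into the next epoch.

If $r_l>r_l^0$, then either \eqref{eq:raise} holds with equality for $r_l$, or a phase of radius $r_l/2$ has failed within the epoch. In the second case, \eqref{eq:nofail} applies. In both cases, $y$ leaves the ball of radius $r_l/8$ around the center or pays at least $cr_l/8$. Thus
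\[
 r_l\le\max\{r_l^0,8d_l\}+8K_l/c .
\]
Furthermore, $r^0_{l+1}=r_l/2$, and \eqref{eq:pinch} gives $d_{l+1}\le r_l/16+K_l/c$. Therefore,
\[
 r_{l+1}\le r_l/2+8(K_l+K_{l+1})/c,
 \qquad\sum_lr_l\le2\max\{R_0,8d_1\}+32\cost(y)/c .
\]
Radii at least double within an epoch, so $\Sigma\le2\sum_lr_l$. This proves (a) with $C_1:=64/c$.

\underline{Part 4:} Proof of (b).
Consider each successful phase that is contained in $\{j_0,\dots,j_1\}$, and let $K'$ be the cost of $y$ on it. Applying \eqref{eq:pinch} to its cheapest cycle gives a step $j$ with
\begin{equation}\label{eq:cut}
 \norm{y_j-\bar y_j}\le R+K'/(\nu c).
\end{equation}
Choose one such step per phase, and cut the interval immediately before each chosen step. Every phase meets at most two of the resulting \emph{segments}.

Fix a segment. Let $K$ be the cost of $y$ on it, and let $d$ be the distance between $y$ and $\bar y$ at its first step. Let $R_1,R_2,\dots$ be the radii of the phases that meet it. Only the first and the last of these phases can be successful. Hence $R_2\ge R_1/2$, and $R_{l+1}\ge2R_l$ for $l\ge2$. On the segment, $y$ stays within $d+K+R_1\le d+K+2R_l$ of the center of phase $l$.

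Call phase $l$ \emph{small} if $R_l<2\delta(d+K)$. If it is not small, Lemma~\ref{lem:cycle}(a) approximates $y$ on it with error at most $\nu\delta R_l$. If there are small phases, let $l^*$ be the last one. Then
\begin{equation}\label{eq:small}
 \sum_{l\le l^*}R_l\le4R_{l^*}\le8\delta(d+K).
\end{equation}
On the phases up to $l^*$, approximate $\bar y$ by Lemma~\ref{lem:cycle}(a) and use (F3). In addition to the errors $\nu\delta R_l$, this causes an error of at most $2d+32\delta(d+K)$. If the segment begins at a chosen step, then \eqref{eq:cut} and \eqref{eq:small} bound this expression by $2K'/(\nu c)+48\delta(d+K)$.

Write $d_0:=\norm{y_{j_0}-\bar y_{j_0}}$. By \eqref{eq:cut}, the sum of $d+K$ over all segments is at most $d_0+\Sigma+2\cost(y)$. It follows that
\[
 e\le2d_0+\frac{2\cost(y)}{\nu c}+48\delta\big(d_0+\Sigma+2\cost(y)\big)+2\nu\delta\Sigma
 \le3d_0+\eps\big(\Sigma+\cost(y)\big).
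\]
The effort is at most $2\nu\Sigma$ times the constant of Lemma~\ref{lem:cycle}.
\end{proof}

A path may begin far from the reference path. To close the induction, it is followed at a fixed scale until the two paths meet.

\begin{lem}[Generators]\label{lem:gen}
Property $G_k$ holds for $k=0,\dots,m$.
\end{lem}

\begin{proof}
For $k=0$, list the only point of $X$. Now let $G_{k-1}$ hold, and set $R':=6C_1R$. The generator unites the lists of two procedures.
\begin{itemize}
\item The first executes cycles $(X,z,R')$ one after another, with parameters $\beta$ and $\delta$.
\item The second executes runs $(X,z,R)$ one after another, with accuracy $\eps'$. The last step of a run is the first step with $\Sigma_j>3C_1R$.
\end{itemize}

Let $y$ be a path as in $G_k$. By Lemma~\ref{lem:run}(a), its interval contains no complete run, so it meets at most two runs. It suffices to obtain the error $\eps R/2$ within one run. At the last step of the run, the current cycle gives error at most $\delta R'$. On the remaining interval $I$, one has $\Sigma\le3C_1R$. Hence both $y$ and the reference path lie in $B(z,R')$ and have cost at most $R'$.

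Let $\nu':=\lceil2/c(\beta)\rceil$. If $I$ contains fewer than $\nu'$ complete cycles, it meets at most $\nu'+1$ cycles, and these approximate $y$. Otherwise, on one of the first $\nu'$ complete cycles, the two paths together cost at most $c(\beta)R'$. By Lemma~\ref{lem:cycle}(b), their distance at its first step is at most $\beta R'$. Use the cycles before this step and Lemma~\ref{lem:run}(b) from this step on.

In either case, the error is at most
\[
 (\nu'+2)\delta R'+3\beta R'+\eps'(3C_1+1)R .
\]
Choosing first $\beta$, and then $\delta$ and $\eps'$, makes this at most $\eps R/2$. The effort is a bounded multiple of $R$.
\end{proof}

\subsection{Tracking of the work function}\label{sub:work}

\begin{thm}[Finite-dimensional work function]\label{thm:filter}
For every norm on $\R^m$ and every $\eps>0$, there is a finite-dimensional system with the following property. For every $u_0$ and every sequence of requests, its state represents convex polyhedral functions $\Phi_j$ with
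\begin{equation}\label{eq:sandwich}
 W_j(y)\le\Phi_j(y)\le(1+\eps)W_j(y)\qquad\text{for all }j\ge0,\ y\in\R^m,
\end{equation}
and $\Phi_j\ge\U_j\Phi_{j-1}$ for $j\ge1$. It also outputs points $u_j$ with
\begin{equation}\label{eq:discrete}
 \sum_{l=1}^jF_l(u_l)\le(1+\eps)\min W_j,\qquad
 \sum_{l=1}^j\norm{u_l-u_{l-1}}\le(1+\eps)\,m\min W_j .
\end{equation}
\end{thm}

\begin{proof}
Choose a polyhedral norm that is at least $\norm\cdot$ and exceeds it by a factor arbitrarily close to $1$. Requests remain requests, $\U_j$ can only increase, and $W_j$ increases by at most that factor. It therefore suffices to treat polyhedral norms.

\underline{Part 1:} The work function.
As long as $F_j(u_0)=0$, one has $W_j=W_0$. During this time, set $\Phi_j:=W_0$ and $u_j:=u_0$. Let $s>0$ be the first nonzero value $F_j(u_0)$. Insert a zero request before this step, and renumber the steps so that the inserted one is step $1$. Start a run $(\R^m,u_0,\eps's)$ with accuracy $\eps'\in(0,1)$. It exists by Lemmas~\ref{lem:run} and~\ref{lem:gen}. On its lists, run the filter \eqref{eq:filter} with $\Phi_0=W_0$.

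Lemma~\ref{lem:filter}(a) gives $\Phi_j\ge\U_j\Phi_{j-1}$, and hence $\Phi_j\ge W_j$. The inserted step does not affect these inequalities, since it can only increase $\Phi$.

Let $y$ be a path on $\{1,\dots,j\}$, $j\ge2$, with $y_1=u_0$. Since $F_2$ is $1$-Lipschitz, $\cost(y)\ge s$. Lemma~\ref{lem:run} gives $\Sigma\le2C_1\cost(y)$ and an approximation with
\[
 e\le\eps'(2C_1+4)\cost(y),\qquad E\le2CC_1\cost(y).
\]
Choose first $\eps'$ small and then $L$ large. By Lemma~\ref{lem:filter}(b), $\Phi_j(y_j)\le(1+\eps)\cost(y)$. Now $W_j(v)$ is the infimum of $\cost(y)+\norm{v-y_j}$ over these paths, and $\Phi_j$ is $1$-Lipschitz. This proves \eqref{eq:sandwich}.

\underline{Part 2:} The output.
This part applies the argument of Sellke \cite{Sellke} to $\Phi_j$. For $\theta$ in the dual unit ball $\Theta$, let
\[
 \Phi_j^*(\theta):=\min_y\{\Phi_j(y)-\theta^\top(y-u_0)\}.
\]
This function is concave, and $\Phi_0^*=0$. By \eqref{eq:filter}, it is the minimum of $\Phi_{j-1}(v)+F_j(v)-\theta^\top(v-u_0)$ over the nodes of step $j$. Let $v_j(\theta)$ be the minimizing node, which is unique for almost all $\theta$, and define
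\[
 u_j:=\frac1{\vol\Theta}\int_\Theta v_j(\theta)\,d\theta .
\]
The weights of the nodes are volumes of polytopes with a bounded number of facets. Hence $u_j$ is a semialgebraic function of the state.

The definitions imply
\begin{equation}\label{eq:gain}
 \Phi_j^*(\theta)\ge\Phi_{j-1}^*(\theta)+F_j(v_j(\theta)).
\end{equation}
By convexity of the requests, $\sum_{l\le j}F_l(u_l)$ is at most the mean of $\Phi_j^*$ over $\Theta$. By concavity and symmetry, this mean is at most $\Phi_j^*(0)=\min\Phi_j$.

Let $\mathbf n$ be the outer Euclidean unit normal of $\Theta$. Since $\nabla\Phi_j^*=u_0-v_j$ almost everywhere, the divergence theorem gives
\[
 u_j-u_0=-\frac1{\vol\Theta}\int_{\partial\Theta}\Phi_j^*\,\mathbf n\,dA .
\]
By duality, $\norm{\mathbf n}=\theta^\top\mathbf n$ on $\partial\Theta$. Thus $\norm{\mathbf n}\,dA/(m\vol\Theta)$ is a symmetric probability measure. The functions $\Phi_j^*$ increase with $j$ by \eqref{eq:gain}. The total movement is therefore at most $m$ times the mean of $\Phi_j^*$ under this measure, and hence at most $m\min\Phi_j$. With \eqref{eq:sandwich}, this proves \eqref{eq:discrete}.
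\end{proof}

In convex body chasing, nonempty closed convex sets arrive one at a time. The algorithm has to move into each set and pays its total movement.

\begin{cor}[Convex body chasing]\label{cor:cbc}
For every norm on $\R^m$ and every $\eps>0$, convex bodies can be chased deterministically with ratio $m+\eps$, without an additive constant, using a bounded number of real registers. Each set requires a bounded number of semialgebraic updates and of evaluations of its distance function and a subgradient, and one projection.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:filter} with accuracy $\eps'$, and spend $M$ steps on each set. In step $j$, let $F_j$ be the positive part of the linearization of its distance function at $u_{j-1}$. This request vanishes on the set, so $\min W_j$ is at most the optimal chasing cost. Answer with the projection of the closest of the $M$ linearization points. The total movement is at most
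\[
 \sum_l\norm{u_l-u_{l-1}}+\frac2M\sum_lF_l(u_{l-1})
 \le(1+\eps')\Big(m+\frac{2(m+1)}M\Big)\min W_j ,
\]
where $F_l(u_{l-1})\le F_l(u_l)+\norm{u_l-u_{l-1}}$ was used. Choose $\eps'$ small and $M$ large.
\end{proof}

The filter is not tied to the Steiner point. It retains enough information for whichever ratio is optimal.

\begin{cor}[Sufficiency of the filter]\label{cor:any}
Suppose that some deterministic causal algorithm for the discrete problem always pays at most $\rho\min W_j$. Then there is a function $\mathcal V(\Phi,u)$, $1$-Lipschitz in $u$, such that choosing $u_j$ as any minimizer of
\[
 F_j(u)+\norm{u-u_{j-1}}+\mathcal V(\Phi_j,u)
\]
costs at most $(1+\eps)\rho\min W_j$.
\end{cor}

\begin{proof}
The argument uses the standard game value, cf.~\cite{Chrobak}. For $\Phi\ge W_0$, define
\[
 \mathcal V(\Phi,u):=\inf_{\mathcal A}\ \sup_{r\ge0,\ F_1,\dots,F_r}\big\{\text{cost of }\mathcal A-\rho\inf\U_r\cdots\U_1\Phi\big\},
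\]
where $\mathcal A$ ranges over the causal algorithms that start at $u$. This function is nonincreasing in $\Phi$ and $1$-Lipschitz in $u$, and $-\rho\inf\Phi\le\mathcal V(\Phi,u)\le\norm{u-u_0}$. In particular, the minimizers in the statement exist. Splitting off the first response of $\mathcal A$ and using $\Phi_j\ge\U_j\Phi_{j-1}$ gives
\[
 F_j(u_j)+\norm{u_j-u_{j-1}}+\mathcal V(\Phi_j,u_j)\le\mathcal V(\Phi_{j-1},u_{j-1}).
\]
Summation bounds the cost by $\rho\min\Phi_j$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

Unlike the output in Theorem~\ref{thm:filter}, the function $\mathcal V$ is not claimed to be semialgebraic or computable.

\subsection{Construction of the tracking system}\label{sub:tracking}

Let $\gamma>0$ be the admissible integrated constraint violation. Along the closed loop, define
\begin{equation}\label{eq:penalty}
 \tilde J(v,t):=J(v,x(t),t)+\frac{(1+S(t))^2}{\gamma}\,\varphi(v,x(t),t)_+,
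 \qquad\dot S=\tilde J(u(t),t),\quad S(0)=0 .
\end{equation}
Let $q(t)$ be the observed subgradient of $\tilde J(\cdot,t)$ at $u(t)$. Given $\eps>0$, choose $\eta\in(0,1)$ with
\[
 (1+\eta)^2(1+m\eta)\le1+\eps .
\]

Set $t_0:=0$. The input is held at $u_{j-1}$ from $t_{j-1}$ until the first time $t_j$ at which $\int_{t_{j-1}}^{t_j}\norm{q}_*\,dt=\eta$. At this event, the request
\begin{equation}\label{eq:request}
 F_j(v):=\Big(\int_{t_{j-1}}^{t_j}\big[\tilde J(u_{j-1},t)+q(t)^\top(v-u_{j-1})\big]dt\Big)_+
\end{equation}
is passed to the system of Theorem~\ref{thm:filter} with accuracy $\eta$. Its output $u_j$ becomes the new input. The tracking system consists of that system and $m+3$ integrators. Its dimension depends only on $m$, $\eps$ and the norm.

\begin{thm}[Competitive tracking of stabilizing control]\label{thm:main}
Consider the plant \eqref{eq:plant} with the tracking system \eqref{eq:penalty}--\eqref{eq:request}, and let Assumptions~\ref{asm:J} and~\ref{asm:phi} hold. For all $x_0$ and $u_0$, the closed loop is defined for all $t\ge0$ and has finitely many events on bounded intervals. For every $T\ge0$,
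\begin{equation}\label{eq:main}
 \int_0^TJ(u(t),x(t),t)\,dt\le(1+\eps)\OPT(T),\qquad
 \Var_{[0,T]}u\le(1+\eps)\,m\OPT(T).
\end{equation}
Furthermore,
\[
 \int_0^\infty\varphi(u(t),x(t),t)_+\,dt\le\gamma,\qquad V(x(t))\le V(x_0)+\gamma,\qquad\lim_{t\to\infty}x(t)=0 .
\]
\end{thm}

\begin{proof}
Let $[0,T^*)$ be the maximal interval on which the closed loop exists without an accumulation of events.

\underline{Part 1:} Cost.
Fix $T<T^*$. If $T$ is not an event time, treat it as one for the purpose of the analysis. The last request then also has Lipschitz constant at most $\eta$. Let $r$ be the number of requests, and let $y$ be admissible in \eqref{eq:opt}. The penalty vanishes along $y$. The subgradient inequality therefore gives
\[
 F_j(y(t_j))\le\int_{t_{j-1}}^{t_j}J(y(t),x(t),t)\,dt+\eta\Var_{[t_{j-1},t_j]}y .
\]
Hence $\min W_r\le(1+\eta)\OPT(T)$. On the other hand,
\[
 S(T)=\sum_{j\le r}F_j(u_{j-1})\le\sum_{j\le r}F_j(u_j)+\eta\sum_{j\le r}\norm{u_j-u_{j-1}} .
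\]
Now \eqref{eq:discrete} and the choice of $\eta$ give $S(T)\le(1+\eps)\OPT(T)$ and both inequalities in \eqref{eq:main}.

\underline{Part 2:} Existence.
By \eqref{eq:penalty}, $\varphi_+\le\gamma\dot S/(1+S)^2$ along the closed loop. The integral of $\varphi_+$ is thus at most $\gamma$. By \eqref{eq:phi}, $V(x(t))\le V(x_0)+\gamma$, so $x$ is bounded.

Suppose that $T^*<\infty$. The input $y(t)=\kappa(x(t),t)$ is admissible in \eqref{eq:opt}, and its speed is at most a constant times $1+\norm{u(t)}$. Hence
\[
 \OPT(t)\le C\Big(1+\int_0^t\norm{u(s)}\,ds\Big)\qquad\text{on }[0,T^*).
\]
The second inequality in \eqref{eq:main} and Gronwall's lemma show that $u$ is bounded. Consequently, $\OPT$, $S$ and $q$ are bounded, and the times between events have a positive lower bound. The solution can then be continued beyond $T^*$, which is a contradiction.

\underline{Part 3:} Convergence.
The function $V(x(t))-\int_0^t\varphi_+\,ds$ is bounded below, and its derivative is at most $-w(x(t))$. Thus $V(x(t))$ converges and $w(x(\cdot))$ is integrable. Since $x$ is bounded and $w$ is positive definite, $x$ tends to zero along a sequence of times going to infinity. The limit of $V(x(t))$ is therefore zero, and $x(t)\to0$.
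\end{proof}

\section{CASE STUDY AND DISCUSSION}\label{sec:case}

A scalar example separates Theorem~\ref{thm:main} from exact tracking. Let
\[
 \dot x=-x+xu,\qquad V(x)=w(x)=\tfrac12x^2,\qquad\varphi(u,x)=x^2\big(u-\tfrac12\big),
\]
with $u_0=0$ and $J(u,t)=(u-\Omega^{-1/2}\sin\Omega t)^2$, where $\Omega\ge4$. The constraint does not affect the pointwise minimizer $\Omega^{-1/2}\sin\Omega t$. An input that coincides with this minimizer after a settling time $\tau$ has variation at least
\[
 4\Omega^{-1/2}\Big\lfloor\frac{\Omega(T-\tau)}{2\pi}\Big\rfloor
\]
on $[0,T]$. The constant input $0$ shows that $\OPT(T)\le T/\Omega$. For fixed $T>\tau$, the ratio of exact tracking thus grows at least like $\Omega^{3/2}$. The tracking system of Theorem~\ref{thm:main} has total cost at most $2(1+\eps)T/\Omega$, without knowing $\Omega$.

The dependence on $m$ in Theorem~\ref{thm:main} cannot be improved by more than a constant factor, even with unlimited memory. Indeed, take $f(x)=-x$, $g=0$ and $V=w=x^\top x/2$, so that the decay constraint is void. Present each set of a chasing instance for one time unit, with twice its distance function as objective. Projecting a closest input of each time unit onto the set turns any causal controller into a chasing algorithm of no greater cost. The linear lower bound of \cite{Christianson} then applies.

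The mesh has to move. If the scalar requests $(y-y^\circ)_+$ and $(y^\circ-y)_+$ alternate, the optimal cost never exceeds $|y^\circ-u_0|$. Every path on a fixed finite grid that misses $y^\circ$ has unbounded cost. In higher dimensions, this can occur in some directions while others remain unconstrained. The nested slices of Lemma~\ref{lem:cycle} allow each direction to have its own scale.

The construction has three limitations. First, its dimension grows very rapidly with $m$, since each level of the induction uses many more accurate copies of the previous level. Second, $\OPT$ is taken along the realized trajectory, so no comparison is made with the state trajectory that another controller would have produced. Third, Theorem~\ref{thm:main} bounds the constraint violation in the integral sense, whereas the relaxed constraint in \cite{Schmidt} holds pointwise.

\section{CONCLUSION AND OUTLOOK}\label{sec:conclusion}

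For linearized convex objectives with norm movement costs, the work function was tracked with arbitrarily small relative error by a semialgebraic recursion of fixed dimension. The resulting tracking system matches the ratio $m+1$ of the functional Steiner point up to a factor $1+\eps$. Under a feasible decay constraint, it also drives the plant to the origin. In this sense, the finite-dimensional structure used in TVO loses almost nothing against controllers that store the entire past.

It remains open whether a ratio linear in $m$ can be reached with a dimension polynomial in $m$. Further questions are a realization by a smooth differential equation and the effect of finite precision.

\section{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
(a) Let $p$ attain the minimum in \eqref{eq:filter}, and let $\bar v:=\sum_vp_vv\in X$. By convexity,
\[
 \Phi_j(y)\ge\Phi_{j-1}(\bar v)+F_j(\bar v)+\norm{y-\bar v}.
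\]
This proves the first claim. Applying the inequality backwards in time from a best node gives the path $\bar y$.

(b) The idea is to average $\Phi_j$ over a window of nodes that is wide compared with the node spacing and narrow compared with the cell. Let $\omega_1,\dots,\omega_k$ be independent and uniform on $[0,L]$. For a cell $Z$ with mark $\xi$, define the random node
\[
 v:=a+\sum_is_ib^i,\qquad s_i:=h\lceil L^2\xi^i+\omega_i\rceil .
\]
Put $\varrho:=(L+1)h=1-L^2h\le1/L$. Then $s=(1-\varrho)\xi+\varrho\xi'$ for some $\xi'\in[0,1]^k$. With $\tilde y=a+\sum_i\xi^ib^i$, it follows that
\begin{equation}\label{eq:a1}
 |s_i-\xi^i|\le\frac1L,\qquad F_j(v)\le F_j(\tilde y)+\frac1L\max_ZF_j .
\end{equation}

Consider two marked cells with random nodes $v$ and $v'$, and let $\Delta$ denote the difference between their data. The main estimate is that every convex $1$-Lipschitz function $\Phi$ satisfies
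\begin{equation}\label{eq:a2}
 \E\Phi(v')-\E\Phi(v)\le\norm{\Delta\tilde y}+\frac4L\sum_i\big(\norm{\Delta b^i}+\norm{\Delta(\xi^ib^i)}\big).
\end{equation}
By mollification, $\Phi$ may be assumed smooth. Write $\Psi:=\E\Phi(v)$ and $\theta:=\E\nabla\Phi(v)$, so that $\norm\theta_*\le1$.

Fix $i$ and condition on the variables $\omega_l$ with $l\ne i$. Then $\Phi(v)=\psi(\lceil r+\omega_i\rceil)$, where $r:=L^2\xi^i$ and $\psi$ is convex with $|\psi'|\le h\norm{b^i}$. For $r\notin\mathbb Z$,
\[
 \frac d{dr}\E\psi(\lceil r+\omega_i\rceil)=\frac{\psi(\lceil r\rceil+L)-\psi(\lceil r\rceil)}L=\E\psi'(\lceil r\rceil+\omega_i).
\]
Since $\psi'$ is nondecreasing, both this number and $\E\psi'(\lceil r+\omega_i\rceil)$ lie between $\E\psi'(r+\omega_i)$ and $\E\psi'(r+1+\omega_i)$. These bounds differ by at most $2h\norm{b^i}/L$. Multiplying by $L^2$ and removing the conditioning gives
\[
 \big|\partial_{\xi^i}\Psi-\theta^\top b^i\big|\le(2/L+\varrho)\norm{b^i}\le3\norm{b^i}/L .
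\]

Interpolate $\tilde y$, $b^i$ and $\xi^i$ linearly between the two marked cells, and set $a=\tilde y-\sum_i\xi^ib^i$. The function $\Psi$ is Lipschitz along this homotopy. By the last estimate and \eqref{eq:a1},
\[
 \dot\Psi\le\theta^\top\dot{\tilde y}+\frac1L\sum_i\big(\norm{\dot b^i}+3|\dot\xi^i|\,\norm{b^i}\big)
\]
almost everywhere. The inequality $|\Delta\xi^i|\,\norm{b^i}\le\norm{\Delta(\xi^ib^i)}+\norm{\Delta b^i}$ holds at both ends of the homotopy, and by convexity along all of it. Integration proves \eqref{eq:a2}.

Now let $v_l$ be the random node of the given approximation at step $l$. Then
\[
 \E\Phi_l(v_l)\le\E\Phi_{l-1}(v_l)+\E F_l(v_l).
\]
Alternate this inequality with \eqref{eq:a2}. Use \eqref{eq:a1} for the requests and for the two end points. The result is
\[
 \Phi_j(\tilde y_j)\le\Phi_0(\tilde y_1)+\cost(\tilde y)+4E/L .
\]
Since $\sigma$ is nondecreasing,
\[
 \norm{y_1-\tilde y_1}+\ell(\tilde y)+\norm{\tilde y_j-y_j}\le\ell(y)+\ell_0(\tilde y-y\circ\sigma).
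\]
The functions $\Phi_0$ and $\Phi_j$ are $1$-Lipschitz, so (b) follows from the definition of $e$.
\end{proof}

\end{document}
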